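# A Short Proof of the Teaching Dimension Bound for Active Learning with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Hanneke's upper bound on the label complexity of active learning with persistent noise, in terms of the extended teaching dimension. The learner runs Weighted Majority once, and then minimizes empirical error where the heavy concepts disagree. The proof recovers the original bound with its explicit constants. It also removes a logarithmic factor, as the original paper asked, and needs the extended teaching dimension only at constant confidence.

## 1 Overview of Main Results

A pool-based active learner sees a large i.i.d. sample with hidden labels, and pays for each label it uncovers. Fix a concept space $\mathbb{C}$ of VC dimension $d$ and a distribution $\mathcal{D}$ of unlabeled examples. Let $\nu$ be the infimum of the error rates of concepts in $\mathbb{C}$. The *label complexity* $\#LQ(\mathbb{C},\mathcal{D},\epsilon,\delta,\eta)$ is the least $q$ for which some learner, given a large enough pool, has the following guarantee whenever $\nu\le\eta$. With probability at least $1-\delta$, it requests at most $q$ labels and returns a concept in $\mathbb{C}$ of error at most $\nu+\epsilon$. The learner may depend on all five arguments. The noise is arbitrary, and repeating a request yields the same answer.

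The main theorem of Hanneke [1], stated in full as Theorem 1 below, gives

$$\#LQ(\mathbb{C},\mathcal{D},\epsilon,\delta,\eta)=O\left(t\left(\frac{\eta^2}{\epsilon^2}+1\right)\left(d\log\frac1\epsilon+\log\frac1\delta\right)\log\frac{d}{\epsilon\delta}\right).$$

Here $t$ is a high-probability bound on the extended teaching dimension of a random sample of size about $1/(\eta+\epsilon)$. We derive this from the stronger bound

$$\#LQ(\mathbb{C},\mathcal{D},\epsilon,\delta,\eta)=O\left(\tau\left(\frac{\eta^2}{\epsilon^2}+1\right)\left(d\log\frac1\epsilon+\log\frac1\delta\right)\right),$$

where $\tau\le t$ is the corresponding quantity at failure probability $1/36$. The only results we use without proof are the inequalities of Hoeffding and Bernstein and, to express the answer in terms of $d$, Haussler's bound on covering numbers. The lower bounds in [1] are separate results, which we do not revisit.

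Section 2 compares the argument with earlier ones and credits its ingredients. Sections 3 and 4 give the definitions and the original statement. Section 5 contains the whole proof, and Section 6 lists some remaining questions.

## 2 Context and Related Work

Three earlier lines of work bear on the proof: *halving* a set of candidates, *reweighting* it, and sampling from its *region of disagreement*.

Hegedüs [2] showed that, without noise, one can halve the candidates by querying a specifying set for their majority vote. Hanneke [1] made this tolerate noise by applying it to a finite cover, on subsamples so small that most are noise-free. We keep these ideas, along with his plan of a coarse stage followed by a fine one. His coarse stage has nested loops and a stopping rule. Each outer iteration tests one majority vote on many subsamples, and a double count shows that a poor vote eliminates a quarter of the candidates. Balcan and Hanneke [3] use the same scheme for class-conditional queries. The fine stage in [1] infers a label for every unqueried example, by a vote over overlapping subsamples containing it. Six events then connect the two stages to the true error rates. We know of no simpler earlier proof of the theorem.

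Our coarse stage is instead the Weighted Majority algorithm of Littlestone and Warmuth [4], with its usual analysis. It has one loop of fixed length and uses fresh examples in each round. Multiplicative weights are familiar in noisy active learning. In particular, Price and Zhou [5] use them, with a different query rule and a more elaborate potential, to compete with the optimal learner when $\epsilon$ is at least a constant multiple of $\eta$.

Our fine stage infers no labels. It queries the examples on which the remaining candidates disagree, following Cohn, Atlas and Ladner [6] and Balcan, Beygelzimer and Langford [7]. Lemma 2, which shows that such examples are rare, is the leave-one-out argument of Wiener, Hanneke and El-Yaniv [8, Section 3], which builds on [9]. We prove it in full, replacing their tail estimates by Cauchy–Schwarz. Their paper is the closest alternative route to bounds of this shape. That route uses specifying sets at all sample sizes up to about $1/(\eta+\epsilon)$, and then invokes the analysis of a separate agnostic active learner. The point of the present proof is that one run of Weighted Majority already confines the candidates to a ball where their argument applies. One sample size and one empirical minimization then suffice.

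Other methods give sharper bounds in some regimes. Hanneke and Yang [10] study the distribution-free problem through the star number. Hanneke [11] obtains the optimal leading term for agnostic active learning, which carries no factor such as $t$. We make no claim that our bound is optimal.

## 3 Notation

Classifiers are measurable maps $\mathcal{X}\to\{-1,1\}$. The pool consists of i.i.d. pairs $(X,Y)$ with $X\sim\mathcal{D}$, and a label request reveals $Y$. Write $er(h)=\Pr\{h(X)\ne Y\}$ and $er_{\mathcal{D}}(h,h')=\Pr\{h(X)\ne h'(X)\}$. A set $V\subseteq\mathbb{C}$ is an *$\alpha$-cover* if every concept is within $er_{\mathcal{D}}$-distance $\alpha$ of a member of $V$. For a set $G$ of classifiers, $DIS(G)$ is the set of points at which some two members of $G$ differ. For a sequence $S$ of examples, $h(S)$ is the sequence of labels that $h$ assigns to it, and $R\subseteq S$ denotes a subsequence.

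We use two standard inequalities in the following forms.

*Hoeffding's inequality* [12, 13]. Suppose $Z_1,\dots,Z_k\in\{0,1\}$ are adapted to a filtration, and each has conditional mean at most $p$ given the past. Then for $a>0$,

$$\Pr\Big\{\sum_i Z_i\ge(p+a)k\Big\}\le e^{-2a^2k}.$$

*Bernstein's inequality* [14]. Suppose $W_1,\dots,W_\ell\in[-1,1]$ are i.i.d. with variance at most $v$. Then for $u>0$,

$$\Pr\Big\{\sum_j (W_j-\mathbb{E}W_j)\ge u\Big\}\le \exp\left(-\frac{u^2}{2\ell v+2u}\right).$$

## 4 Extended Teaching Dimension

**Definition 1.** *(Specifying Set [1, 2]) Let $f$ be any classifier and $V\subseteq\mathbb{C}$. A subsequence $R\subseteq S$ is a specifying set for $f$ on $S$ with respect to $V$ if all concepts of $V$ that agree with $f$ on $R$ agree with one another on $S$.*

**Definition 2.** *(XTD Growth Function [1]) $XTD(\mathbb{C},\mathcal{D},n,\gamma)$ is the least integer $t\ge0$ such that, for every classifier $f$, with probability at least $1-\gamma$ over $S\sim\mathcal{D}^n$, there is a specifying set of size at most $t$ for $f$ on $S$ with respect to $\mathbb{C}$.*

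Fix $\epsilon,\delta,\eta\in(0,1)$. Let $N$ be the smallest size of an $\frac\epsilon2$-cover of $\mathbb{C}$, and set

$$n=\left\lfloor\frac1{16(\eta+3\epsilon/4)}\right\rfloor,\qquad \ell=\left\lceil48\,\frac{\eta+\epsilon/2}{\epsilon^2}\ln\frac{12N}\delta\right\rceil .$$

**Theorem 1.** *(Hanneke [1, Theorem 3]) With*

$$s=\left\lceil397\ln\frac{96\ln N}{\delta}\right\rceil(4\ln N)+\left\lceil167\,\frac\ell n\ln\frac{36\ell}\delta\right\rceil,\qquad t=XTD\left(\mathbb{C},\mathcal{D},n,\frac\delta{2s}\right),$$

*we have*

$$\#LQ(\mathbb{C},\mathcal{D},\epsilon,\delta,\eta)\le ts=O\left(t\left(\frac{\eta^2}{\epsilon^2}+1\right)\left(d\log\frac1\epsilon+\log\frac1\delta\right)\log\frac d{\epsilon\delta}\right).$$

The number $s$ is defined only when $n\ge1$ and $2\le N<\infty$, so we assume this. A remark after the proof covers $n=0$ and $N=1$.

## 5 The Complexity of Active Learning with Noise

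Let $V$ be an $\frac\epsilon2$-cover of size $N$, and let $h^*$ minimize $er$ over $V$. Put

$$\beta=\eta+\frac\epsilon2,\qquad L=\ln\frac{12N}\delta,\qquad k=\left\lceil\frac\ell n\right\rceil,\qquad \tau=\max\left\{1,\ XTD\left(\mathbb{C},\mathcal{D},n,\tfrac1{36}\right)\right\}.$$

Since $V$ is a cover, and since $\ell\ge24L/\epsilon$ and $1/n\ge12\epsilon$,

$$er(h^*)\le\nu+\frac\epsilon2\le\beta\le\frac1{16n},\qquad k\ge288L.\tag{1}$$

In the algorithm and the two lemmas, specifying sets are taken with respect to $V$. A specifying set with respect to $\mathbb{C}$ is also one with respect to $V$. Hence, for every classifier $f$,

$$\Pr_{S\sim\mathcal{D}^n}\{f\text{ has no specifying set on }S\text{ of size}\le\tau\}\le\tfrac1{36}.\tag{2}$$

The algorithm rests on one observation. If $f$ and two concepts are all correct on a specifying set for $f$, then the two concepts agree on the entire sample. Weighted Majority supplies classifiers $f$ that are usually correct. So any concept that is usually correct agrees with $h^*$ on many entire samples, and must be close to $h^*$.

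```
Algorithm: WeighAndSelect
Input: The cover V, integers n, ℓ, k, τ, a pool of kn + ℓ examples
Output: A concept in V
0. Give every h ∈ V weight 1
1. For i = 1, 2, ..., k
2.     Let f_i be the weighted majority vote of V
3.     Let S_i be the next n examples of the pool
4.     Let R_i be a specifying set for f_i on S_i with |R_i| ≤ τ
         (if there is none, let R_i be empty and call the round skipped)
5.     Request the labels of R_i, and halve the weight of
         each h ∈ V that gets at least one of them wrong
6. Let G be the set of concepts halved at most k/9 times
     (if G is empty, return any h ∈ V)
7. Among the next ℓ examples, request the labels of those in DIS(G)
8. Return an h ∈ G with fewest mistakes on the labels from step 7
```

All ties and choices are resolved by fixed orderings.

**Lemma 1.** *(Weigh) With probability at least $1-\delta/12$, we have $h^*\in G$, and every $h\in G$ has $er_{\mathcal{D}}(h,h^*)\le1/n$.*

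*Proof.* Call round $i$ *noisy* if $h^*$ mislabels some entry of $S_i$. Call $h\in V$ *far* if $er_{\mathcal{D}}(h,h^*)>1/n$. Say that round $i$ *hides* $h$ if the round is skipped or $h(S_i)=h^*(S_i)$.

Given the earlier rounds, $f_i$ is fixed and $S_i$ is fresh. So round $i$ is noisy with conditional probability at most $\frac1{16}$, by (1). It hides a given far $h$ with conditional probability at most $\frac1{36}+(1-\frac1n)^n\le\frac1{36}+\frac1e$, by (2). Apply Hoeffding's inequality with $a=\frac1{24}$ to these at most $N$ counts. Each application fails with probability at most $e^{-k/288}\le\frac\delta{12N}$. Since $\frac1{16}+\frac1{24}<\frac19$ and $\frac1{36}+\frac1e+\frac1{24}<\frac49$, with probability at least $1-\delta/12$,

- fewer than $k/9$ rounds are noisy, and
- each far concept is hidden in fewer than $4k/9$ rounds.

Assume both statements hold. Say that a classifier *errs* in round $i$ if it mislabels an entry of $R_i$. As $h^*$ errs only in noisy rounds, $h^*\in G$.

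Let $M$ be the number of rounds $i$ in which $f_i$ errs. In each of them, concepts holding at least half of the weight share a mistake with $f_i$, so the total weight drops by at least a quarter. Comparing the final weight of $h^*$ with the final total gives

$$2^{-k/9}\le N(3/4)^M\le e^{k/288-M/4}.$$

Thus $M\le4\left(\frac{\ln2}9+\frac1{288}\right)k<k/3$.

Now take any $h\in G$. There are at least $k-\frac k3-\frac k9-\frac k9=\frac{4k}9$ rounds in which none of $f_i$, $h$, $h^*$ errs. If such a round is not skipped, then $h$ and $h^*$ both agree with $f_i$ on its specifying set, so $h(S_i)=h^*(S_i)$. All of these rounds therefore hide $h$, and $h$ is not far. □

**Lemma 2.** *(Disagreement, after [8]) Suppose $h^*\in G\subseteq V$, and every $h\in G$ has $er_{\mathcal{D}}(h,h^*)\le1/n$. Then $\mathcal{D}(DIS(G))\le6\tau/n$.*

*Proof.* Draw $S\sim\mathcal{D}^n$. Let $K$ count its entries in $DIS(G)$, so that $K$ is binomial with mean $\mu=n\mathcal{D}(DIS(G))$. Call an entry *forced* if some $h\in G$ differs from $h^*$ there and at no other entry. Let $F\le K$ count the forced entries. A forced entry belongs to every specifying set for $h^*$ on $S$, so $\Pr\{F>\tau\}\le\frac1{36}$ by (2).

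Condition on a given entry being $x\in DIS(G)$, and pick $h\in G$ with $h(x)\ne h^*(x)$. With probability at least $(1-\frac1n)^{n-1}\ge\frac1e$, these two concepts agree on all other entries, and the given entry is forced. Hence $\mathbb{E}F\ge\mu/e$. By Cauchy–Schwarz and $\mathbb{E}K^2\le\mu^2+\mu\le(\mu+\frac12)^2$,

$$\frac\mu e\le\mathbb{E}F\le\tau+\mathbb{E}\big[K\cdot I[F>\tau]\big]\le\tau+\frac16\left(\mu+\frac12\right).$$

Since $\frac1e-\frac16>\frac15$, this gives $\mu\le5\tau+\frac5{12}\le6\tau$. □

**Theorem 2.** *If $\nu\le\eta$, then with probability at least $1-\delta$, WeighAndSelect requests at most $8\tau k$ labels and returns a concept of error at most $\nu+\epsilon$. Consequently,*

$$\#LQ(\mathbb{C},\mathcal{D},\epsilon,\delta,\eta)\le8\tau k=O\left(\tau\left(\frac{\eta^2}{\epsilon^2}+1\right)\log\frac N\delta\right).$$

*Proof.* The loop requests at most $\tau k$ labels. Condition on an outcome of the loop that satisfies Lemma 1. The $\ell$ examples of step 7 are independent of it. By Lemma 2, the number of requests in step 7 is binomial with mean, and hence variance, at most $6\tau k$. By Bernstein's inequality, it exceeds $7\tau k$ with probability at most $e^{-\tau k/14}\le\delta/12$.

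The members of $G$ agree outside $DIS(G)$. So the returned concept has the fewest mistakes in $G$ on all $\ell$ examples, queried or not. Fix $h\in G$ with $er(h)>\nu+\epsilon$, and let $\alpha=er(h)-er(h^*)>\epsilon/2$. The variable $I[h^*(X)\ne Y]-I[h(X)\ne Y]$ has mean $-\alpha$ and variance at most $er(h)+er(h^*)\le2\beta+\alpha$. By Bernstein's inequality with $u=\ell\alpha$, the probability that $h$ makes no more mistakes than $h^*$ is at most

$$\exp\left(-\frac{\ell\alpha^2}{4(\beta+\alpha)}\right)\le\exp\left(-\frac{\ell\epsilon^2}{32\beta}\right)\le\frac\delta{12N}.$$

The first inequality holds because $\alpha^2/(\beta+\alpha)$ increases with $\alpha$, and $\epsilon/2\le\beta$. Summing over $h$, such a concept is returned with probability at most $\delta/12$. The three failure probabilities total at most $\delta/4$.

Finally, $n\ge1$ implies $1/n\le32(\eta+3\epsilon/4)$, so $k=O((\eta^2/\epsilon^2+1)L)$. □

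The original statement follows by comparing parameters.

*Proof of Theorem 1.* Since $k\le2\ell/n$ and $\ln36>2$, we have $s\ge167k$. In particular $\frac\delta{2s}\le\frac1{36}$, so $t\ge XTD(\mathbb{C},\mathcal{D},n,\frac1{36})$.

Also $t\ge1$. Indeed, as $N\ge2$, some two concepts are more than $\epsilon/2$ apart. They differ on $S\sim\mathcal{D}^n$ with probability at least $1-e^{-n\epsilon/2}\ge n\epsilon/4\ge n/\ell\ge1/k>\frac\delta{2s}$, and on such an $S$ the empty set is not a specifying set. Thus $\tau\le t$, and Theorem 2 gives $\#LQ\le8\tau k\le ts$.

For the asymptotic form, Haussler [15] gives $N\le2\left(\frac{4e}\epsilon\ln\frac{4e}\epsilon\right)^d$, so $L=O(d\log\frac1\epsilon+\log\frac1\delta)$. As $\ln N\le k\le\ell$, we have $s=O(k\log\frac\ell\delta)=O(k\log\frac d{\epsilon\delta})$. The estimate of $k$ above completes the proof. □

The cases in which $s$ is undefined are immediate. If $N=1$, the single member of $V$ can be returned without any requests. If $n=0$, run steps 7 and 8 with $G=V$. The error analysis in Theorem 2 applies unchanged. At most $\ell$ labels are requested, and $\ell=O((\eta^2/\epsilon^2+1)L)$ because $\eta+\epsilon>\frac1{16}$.

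## 6 Open Problems

Section 9 of [1] asks whether the factor $\log\frac d{\epsilon\delta}$ can be removed, noting that it can make the bound worse than passive learning. Theorem 2 removes it. Since $\tau\le n$, our bound never exceeds $16\ell$, a constant multiple of the sample size used above for passive learning of the cover.

Two other questions from that section are untouched here. Our learner still needs an upper bound $\eta$ on the noise rate, and we have not recovered the further logarithmic saving that Hegedüs [2] obtains by ordering queries greedily. In view of [11], it is also natural to ask whether the product of $\tau$ and $\eta^2/\epsilon^2+1$ in Theorem 2 can be replaced by their sum, with a comparably short proof.
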